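# THE EXISTENCE OF VISCOSITY SOLUTIONS IN SMOOTH BANACH SPACES: AN EXACT CONDITION ON THE HAMILTONIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\beta$ be a bornology on a Banach space that has a Lipschitz $\beta$-smooth bump function. Let $H$ be a Hamiltonian, not necessarily convex, that satisfies standard boundedness and uniform continuity conditions in the norm topologies, and let $\gamma>0$. We prove that $\gamma u+H(x,Du)=f$ has a bounded $\beta$-viscosity solution for every bounded uniformly continuous $f$ if and only if each $H(x,\cdot)$ is sequentially continuous for uniform convergence on $\beta$-sets. In this setting a coercive equation is therefore solvable for all $f$ only when $\beta$-viscosity subderivatives coincide with Fréchet ones. For Bellman equations with bounded data, the criterion becomes a compactness-type condition on the velocity sets.

**Key words.** viscosity subderivative, bornology, viscosity solutions, Hamilton–Jacobi equations, smooth spaces, limited sets

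**AMS subject classifications.** 49L25, 49J52, 35R15, 46B20

**1. Introduction.** The theory of viscosity solutions in infinite dimensions, begun by Crandall and Lions [9], is based on Fréchet smooth test functions. Spaces such as $\ell_1$, $L^1[0,1]$, and $C[0,1]$ carry too few of these for solutions to be unique. Deville, Godefroy, and Zizler [10] therefore used test functions that are smooth only with respect to a bornology $\beta$. Borwein and Zhu [6] developed the calculus of the resulting $\beta$-viscosity subderivatives far enough to treat the Bellman equations of optimal control. Every separable space has an equivalent Hadamard smooth norm, and $L^1[0,1]$ has a weak Hadamard smooth one [5], so uniqueness is restored in these spaces.

A larger supply of test functions also makes it harder to be a solution. The existence theorems known to us all require the Hamiltonian to be continuous in the gradient variable for the topology of uniform convergence on $\beta$-sets. This is the case in [10, Prop. III.7], in its extension by Bang and Tien [1, Thm. 3.3], and in [6, Thm. 3.10], where the velocities of the control system are confined to a $\beta$-set. For the Fréchet bornology the requirement is just norm continuity (see [9, 13]), but for smaller bornologies it typically excludes even $H(p)=\|p\|$. This trade-off between the space and the Hamiltonian is noted in [6, Rem. 3.8]. One may ask whether it belongs to the proofs or to the equations: *for which Hamiltonians does a given bornology produce solutions?* We have found no necessary condition in the literature.

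We answer this question for the Hamilton–Jacobi (HJ) equation

$$\gamma u+H(x,Du)=f(x),\qquad x\in X,\tag{1}$$

where $\gamma>0$, $X$ has a Lipschitz $\beta$-smooth bump function, and $H$ satisfies conditions (B1) and (B2) of §3, which involve only the norms. Equation (1) has a bounded $\beta$-viscosity solution for every bounded uniformly continuous $f$ exactly when each $H(x,\cdot)$ is *sequentially* continuous for uniform convergence on $\beta$-sets. Sufficiency is a modest sharpening of the Perron argument in [10]. Necessity, which holds without any convexity, is our main result.

Two consequences describe the reach of the theory. First, if $H$ is also coercive, then solvability for all $f$ forces $\beta$-viscosity subderivatives to be Fréchet ones and $X$ to be Asplund. Thus no bornology for which $\ell_1$, $L^1[0,1]$, or $C[0,1]$ has such a bump can solve $u+\|Du\|=f$ for all $f$. Second, for Bellman equations with bounded data, the restriction on velocities in [6] is essentially necessary. For the weak Hadamard bornology on $L^1[0,1]$ the exact condition is uniform integrability.

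The proof of necessity starts from a concave function with a $\beta$-viscosity subderivative at the origin that violates the equation. When $H$ is not convex, this function solves the equation only approximately. We correct it by solving equations whose discount factor blows up at the origin. The correction is of second order there, so the offending subderivative survives.

In §2 we relate viscosity subderivatives to null sequences in the dual. The existence criterion is proved in §3, and §4 contains the applications.

**2. Viscosity subderivatives and null sequences.** Let $X$ be a real Banach space, and let $B$ and $B^*$ be the closed unit balls of $X$ and $X^*$. We write $BUC(X)$ for the bounded uniformly continuous functions on $X$, with the supremum norm.

A *bornology* $\beta$ is a family of closed bounded symmetric sets that covers $X$, is stable under scalar multiplication, and is directed by inclusion. Finite, compact, weakly compact, and bounded sets give the Gâteaux, Hadamard, weak Hadamard, and Fréchet bornologies. The space $X^*_\beta$ is $X^*$ with the topology of uniform convergence on $\beta$-sets. A sequence that tends to $0$ in $X^*_\beta$ is called *$\beta$-null*. It is weak-star null, hence bounded.

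A function $g$ is *$\beta$-differentiable* at $x$ if it has a Gâteaux derivative $\nabla g(x)$ and the difference quotients converge uniformly for directions in each $\beta$-set. It is *$\beta$-smooth* on an open set $U$ if it is $\beta$-differentiable there and $\nabla g:U\to X^*_\beta$ is continuous. A locally Lipschitz $g$ is $\beta$-smooth on $U$ if and only if it is Gâteaux differentiable on $U$ and

$$\nabla g(x_n)-\nabla g(x)\ \text{ is $\beta$-null whenever } x_n\to x \text{ in } U.\tag{2}$$

Indeed, (2) is the required continuity, and it implies $\beta$-differentiability by the mean value theorem.

DEFINITION 2.1 (see [6]). *We write $p\in D_\beta u(x)$, and call $p$ a $\beta$-viscosity subderivative, if $u(x)$ is finite and $u-g$ has a local minimum at $x$ for some locally Lipschitz $g$ that is $\beta$-smooth near $x$ and has $\nabla g(x)=p$. The set of superderivatives is $D^\beta u(x):=-D_\beta(-u)(x)$.*

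Functions like the one in the next lemma were used by Borwein and Fabian [3] to separate notions of differentiability for convex functions. Here we need, in addition, a minorant that is smooth on a whole neighbourhood of the origin.

LEMMA 2.2. *Let $q_n\to p$ in $X^*_\beta$, with $\|q_n\|\le L$, and let $0<a_n\to0$. Put*

$$w_n(x):=\langle q_n,x\rangle+a_n,\qquad w(x):=\inf_n w_n(x).$$

*Then $w$ is concave and $L$-Lipschitz, $w(0)=0$, and the following hold.*

(i) *$w_n(x)-w(x)\ge a_n-2L\|x\|$ for all $n$ and $x$.*

(ii) *If $a_n>2L\|x\|$ for all $n<N$, then $D^\beta w(x)$ lies in the norm closed convex hull of $\{p\}\cup\{q_n:n\ge N\}$.*

(iii) *$p\in D_\beta w(0)$.*

*Proof.* The first assertions are clear, and (i) follows from $w(x)\le L\|x\|$.

(ii) By (i), $w=\inf_{n\ge N}w_n$ near $x$. Hence $w(x+th)-w(x)\ge t\inf_{n\ge N}\langle q_n,h\rangle$ for small $t>0$. Any $q\in D^\beta w(x)$ therefore satisfies $\langle q,h\rangle\ge\inf_{n\ge N}\langle q_n,h\rangle$ for all $h$. So $q$ lies in the weak-star closed convex hull of $\{q_n:n\ge N\}$. This hull is contained in

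$$\Big\{p+\sum_{n\ge N}\lambda_n(q_n-p):\ \lambda_n\ge0,\ \sum\lambda_n\le1\Big\}.$$

Indeed, the displayed set is convex, and it is weak-star compact because $\lambda\mapsto\sum\lambda_n(q_n-p)$ is the adjoint of an operator from $X$ to $c_0$. The series converge in norm, which proves (ii).

(iii) Subtracting $p$, we may assume that $p=0$. Let $\psi_n(t):=\sqrt{t^2+a_n^2}-a_n$. Then

$$\max(0,|t|-a_n)\le\psi_n(t)\le|t|,\qquad |\psi_n'|\le1,\qquad \psi_n'(0)=0,$$

and $\psi_n$ vanishes only at $0$. The map $\Psi(x):=(\psi_n(\langle q_n,x\rangle))_n$ is Lipschitz from $X$ to $c_0$. Its difference quotients in a direction $h$ converge coordinatewise and are dominated by $(|\langle q_n,h\rangle|)_n\in c_0$. Thus $\Psi$ is Gâteaux differentiable, with

$$\Psi'(x)h=\big(\psi_n'(\langle q_n,x\rangle)\langle q_n,h\rangle\big)_n.$$

Let $\nu$ be an equivalent norm on $c_0$ that is $C^1$ away from the origin [11], with $\|\cdot\|_\infty\le\nu\le\kappa\|\cdot\|_\infty$. Put $g:=-\nu\circ\Psi$. Then $g$ is Lipschitz and $g(0)=0$. Also $g(x)\le-\psi_n(\langle q_n,x\rangle)\le w_n(x)$ for every $n$, so $g\le w$.

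On the open set where $\Psi\ne0$, let $\lambda(x):=\nabla\nu(\Psi(x))\in\ell_1$. Then

$$\nabla g(x)=-\sum_n\lambda_n(x)\,\psi_n'(\langle q_n,x\rangle)\,q_n.$$

This is norm continuous, because $\lambda$ is continuous into $\ell_1$ and the factors $\psi'_n(\langle q_n,\cdot\rangle)$ are continuous and uniformly bounded.

If $\Psi(x)=0$, then $\langle q_n,x\rangle=0$ for all $n$, so $\Psi'(x)=0$ and $\nabla g(x)=0$. For $K\in\beta$ and any $y$,

$$\sup_{h\in K}|\langle\nabla g(y),h\rangle|\le\kappa\sup_n\Big(|\psi_n'(\langle q_n,y\rangle)|\,\sup_{h\in K}|\langle q_n,h\rangle|\Big).$$

The right side tends to $0$ as $y\to x$, since $(q_n)$ is $\beta$-null and $\psi'_n(\langle q_n,y\rangle)\to0$ for each $n$. By (2), $g$ is $\beta$-smooth on $X$. As $\nabla g(0)=0$, (iii) follows. $\square$

It follows that viscosity subderivatives depend on a bornology only through its null sequences. This parallels the results of [3, 4] on derivatives of convex functions. Derivatives of Lipschitz functions, by contrast, distinguish the Hadamard, weak Hadamard, and Fréchet bornologies whenever these differ [4].

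THEOREM 2.3. *Let $\beta$ and $\beta'$ be bornologies on a Banach space $X$. Then $D_\beta u(x)\subset D_{\beta'}u(x)$ for all lower semicontinuous $u$ and all $x$ if and only if every $\beta$-null sequence is $\beta'$-null.*

*Proof.* Sufficiency follows from (2). Suppose that $(q_n)$ is $\beta$-null but not $\beta'$-null. After passing to a subsequence, there are $K\in\beta'$, $h_n\in K$, and $\delta>0$ with $\langle q_n,h_n\rangle\le-\delta$. Form $w$ with $a_n=1/n$. Then $0\in D_\beta w(0)$. However, for $t_n=2/(\delta n)$ we have $w(t_nh_n)\le-\delta t_n/2$. So no minorant of $w$ vanishing at $0$ has $\beta'$-derivative $0$ there. $\square$

*From now on $X$ has a Lipschitz $\beta$-smooth bump function*, that is, a nonzero Lipschitz $\beta$-smooth function with bounded support. An equivalent $\beta$-smooth norm is sufficient for this. We shall use the following smooth variational principle.

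THEOREM 2.4 (see [10] and [1, Prop. 2.3]). *Let $g:X\to(-\infty,+\infty]$ be proper, lower semicontinuous, and bounded below, and let $\delta>0$. Then there is a Lipschitz $\beta$-smooth function $\phi$, with $|\phi|\le\delta$ and $\|\nabla\phi\|\le\delta$ on $X$, such that $g+\phi$ attains its minimum.*

The theorem also applies to $X\times X$ with the sets $K\times K$, $K\in\beta$, since a product of two bumps is a bump. We also need a standard substitute for the norm (cf. [11] and [6, Lem. 2.15]).

LEMMA 2.5. *There are $\Lambda>0$ and a $\Lambda$-Lipschitz function $\rho$, with $\rho(0)=0$ and $\rho(x)\ge\|x\|$, such that $\rho^2$ is $\beta$-smooth on $X$ and $\|\nabla\rho^2\|\le2\Lambda\rho$.*

*Proof.* Translate and dilate the bump and compose it with a smooth real function. This gives a Lipschitz $\beta$-smooth $b$ with $0\le b\le1$, $b=1$ on some ball $rB$, and $b(x)=0$ for $\|x\|\ge1$. Put

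$$\rho(x):=\sum_{j\in\mathbb Z}2^j\big(1-b(2^{-j}x)\big).$$

The $j$th term equals $2^j$ if $2^j\le\|x\|$ and vanishes if $2^j\ge\|x\|/r$. Hence $\|x\|\le\rho(x)\le2\|x\|/r$. Near any $x\neq0$ the number of nonconstant terms is bounded independently of $x$, and each has the Lipschitz constant of $b$. So $\rho$ is $\beta$-smooth with bounded derivative away from $0$, and the assertions follow. $\square$

**3. Viscosity solutions to HJ equations.** Throughout this section $\gamma>0$, and $H:X\times X^*\to\mathbb R$ satisfies the following conditions.

(B1) For each $R>0$, $H$ is bounded and norm uniformly continuous on $X\times RB^*$.

(B2) $|H(x,p)-H(y,p)|\le\omega\big(\|x-y\|(1+\|p\|)\big)$, where $\omega(s)\to0$ as $s\to0^+$ and $\omega(0)=0$.

Both follow from assumption (A) of [6] when $H(\cdot,0)$ is bounded. Neither refers to $\beta$.

DEFINITION 3.1 (see [6, 10]). *An upper semicontinuous $u:X\to\mathbb R$ is a $\beta$-viscosity subsolution of (1) if $\gamma u(x)+H(x,p)\le f(x)$ for all $x$ and all $p\in D^\beta u(x)$. A lower semicontinuous $u$ is a supersolution if the reverse inequality holds for all $p\in D_\beta u(x)$. A solution is a function with both properties.*

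We use the same terms when $\gamma=0$, and we put

$$\mathcal G:=\{(v,h)\in BUC(X)^2:\ v\text{ is a $\beta$-viscosity solution of }H(x,Dv)=h(x)\}.$$

The substitution

$$u\mapsto-u,\qquad f\mapsto-f,\qquad H(x,p)\mapsto-H(x,-p)\tag{3}$$

preserves (B1) and (B2) and exchanges subsolutions with supersolutions. Finally, let

$$S(u,v):=\lim_{r\to0^+}\sup\{u(x)-v(y):\|x-y\|\le r\}.$$

The next lemma is the doubling argument behind [8, Lem. 3.1] and [6, Lem. 2.8 and Thm. 2.9], in the form we need.

LEMMA 3.2. *Let $u:X\to\mathbb R$ be upper semicontinuous and bounded above, and let $v:X\to\mathbb R$ be lower semicontinuous and bounded below. Then there are $x_j,y_j\in X$, $p_j\in D^\beta u(x_j)$, and $p_j'\in D_\beta v(y_j)$ such that*

$$\|x_j-y_j\|\to0,\qquad u(x_j)-v(y_j)\to S(u,v),\qquad H(x_j,p_j)-H(y_j,p'_j)\to0.$$

*Proof.* For $t>0$ let $\Phi_t(x,y):=u(x)-v(y)-t\rho^2(x-y)$ and $s_t:=\sup\Phi_t$. The numbers $s_t$ are finite, nonincreasing in $t$, and at least $S(u,v)$. Therefore $\sigma_t:=2(s_{t/2}-s_t+1/t)\to0$ as $t\to\infty$.

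Fix $t$ and $0<\delta\le1/(2t)$. Theorem 2.4, applied to $-\Phi_t$, gives $(x,y)$ with $\Phi_t(x,y)\ge s_t-1/t$ and

$$p+e\in D^\beta u(x),\qquad p+e'\in D_\beta v(y),\qquad p:=t\nabla\rho^2(x-y),$$

where $\|e\|,\|e'\|\le\delta$. Since $s_{t/2}\ge\Phi_t(x,y)+\frac t2\rho^2(x-y)$, we have $t\rho^2(x-y)\le\sigma_t$. Hence

$$\|p\|\le2\Lambda\sqrt{t\sigma_t},\qquad\|x-y\|(1+\|p\|)\le\sqrt{\sigma_t/t}+2\Lambda\sigma_t.$$

The bound on $p$ is independent of $\delta$. By (B1) we may therefore take $\delta$ so small that adding $e$ or $e'$ to $p$ changes $H$ by at most $1/t$. Now let $t=j\to\infty$. The first limit is clear and the third follows from (B2). The second follows from $u(x)-v(y)\ge S(u,v)-1/t$ and the definition of $S$. $\square$

LEMMA 3.3. (i) *Let $u$ be a subsolution of (1) with right side $f_1\in BUC(X)$, and let $v$ be a supersolution with right side $f_2\in BUC(X)$. If $u$ is bounded above and $v$ is bounded below, then $\gamma S(u,v)\le\sup(f_1-f_2)$.*

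(ii) *Let $(v,h)\in\mathcal G$, $m:X\to[1,\infty)$, and $\tau\ge0$. If $u$ is upper semicontinuous, bounded above, and satisfies*

$$H(x,p)\le h(x)+m(x)\big(v(x)-u(x)\big)+\tau\qquad\text{for all }x\text{ and }p\in D^\beta u(x),$$

*then $u\le v+\tau$. If $u$ is lower semicontinuous, bounded below, and satisfies*

$$H(x,p)\ge h(x)+m(x)\big(v(x)-u(x)\big)-\tau\qquad\text{for all }x\text{ and }p\in D_\beta u(x),$$

*then $u\ge v-\tau$.*

*Proof.* Take the sequences of Lemma 3.2. In (i),

$$\gamma\big(u(x_j)-v(y_j)\big)\le f_1(x_j)-f_2(y_j)+o(1),$$

and the claim follows from the uniform continuity of $f_2$.

In the first part of (ii), the uniform continuity of $v$ gives $(u-v)(x_j)\to S(u,v)=\sup(u-v)$. Moreover,

$$h(y_j)\le H(y_j,p_j')\le h(x_j)-m(x_j)(u-v)(x_j)+\tau+o(1).$$

Thus $m(x_j)(u-v)(x_j)\le\tau+o(1)$. Since $m\ge1$, this gives $\sup(u-v)\le\tau$. The second part follows by (3). $\square$

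By (i), a bounded solution of (1) with $f\in BUC(X)$ is unique, and it depends on $f$ with Lipschitz constant $1/\gamma$. It is also uniformly continuous, because $S(u,u)\le0$. So uniqueness requires no continuity of $H$ on $X^*_\beta$.

For existence we use Perron's method, following Ishii [14] and [10].

THEOREM 3.4. *Let $X$ have a Lipschitz $\beta$-smooth bump function and let $H$ satisfy (B1) and (B2). If each $H(x,\cdot)$ is sequentially continuous on $X_\beta^*$, then (1) has a bounded $\beta$-viscosity solution for every $f\in BUC(X)$.*

*Proof.* Convergent sequences in $X_\beta^*$ are bounded. Hence, by (B1),

$$H(x_n,p_n)\to H(x,p)\quad\text{whenever } x_n\to x \text{ in } X\text{ and }p_n\to p\text{ in }X_\beta^*.\tag{4}$$

Let $C:=\gamma^{-1}(\|f\|_\infty+\|H(\cdot,0)\|_\infty)$. Then $-C$ is a subsolution and $C$ is a supersolution. Let $\mathcal S$ be the set of subsolutions with values in $[-C,C]$, and let $u:=\sup\mathcal S$. Denote the upper and lower semicontinuous envelopes of $u$ by $u^*$ and $u_*$.

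*Step 1. $u^*$ is a subsolution.* Let $p\in D^\beta u^*(x)$. Adding $\rho^2(\cdot-x)$ and a constant to a test function, we obtain $g$ with $g(x)=u^*(x)$, $\nabla g(x)=p$, and $g(y)-u^*(y)\ge\|y-x\|^2$ on a small closed ball about $x$. Choose $x_n\to x$ and $z_n\in\mathcal S$ with $z_n(x_n)\to u^*(x)$.

Apply Theorem 2.4, with $\delta=1/n$, to $g-z_n$ extended by $+\infty$ outside the ball. The minimizer $y_n$ of the perturbed function satisfies

$$\|y_n-x\|^2\le(g-z_n)(y_n)\le(g-z_n)(x_n)+2/n\to0.$$

So $y_n\to x$ and $z_n(y_n)\to u^*(x)$. For large $n$ there is $e_n$ with $\|e_n\|\le1/n$ and $\nabla g(y_n)+e_n\in D^\beta z_n(y_n)$. By (4), $\gamma u^*(x)+H(x,p)\le f(x)$. Thus $u^*\in\mathcal S$, and $u=u^*$.

*Step 2. $u_*$ is a supersolution.* Otherwise there are $x$ and a test function $g$ with

$$g(x)=u_*(x),\qquad g(y)+\|y-x\|^2\le u_*(y)\ \text{ near }x,\qquad\gamma g(x)+H(x,\nabla g(x))<f(x).$$

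By (4) there are $r>0$ and $0<\delta<r^2/4$ such that, on the open ball of radius $r$ about $x$, the middle inequality holds and $\gamma(g+\delta)+H(\cdot,\nabla g)<f$. Let $z:=\max(u,g+\delta)$ on this ball and $z:=u$ elsewhere.

We have $z(y)=u(y)$ for $\|y-x\|\ge r/2$, and a maximum of two subsolutions is a subsolution. So $z$ is a bounded subsolution. Lemma 3.3(i) gives $z\le C$, whence $z\in\mathcal S$. Therefore $g+\delta\le u$ near $x$, which contradicts $g(x)=u_*(x)$.

Finally, Lemma 3.3(i) gives $u\le u_*$, so $u$ is a solution. $\square$

We turn to the converse. Its first ingredient is the continuation argument familiar from the theory of $m$-accretive operators [2].

LEMMA 3.5. *Suppose that (1) has a bounded solution for every $f\in BUC(X)$. Then the following hold.*

(i) *$\mathcal G$ is closed in $BUC(X)^2$.*

(ii) *For all $F,m\in BUC(X)$ with $\inf m>0$, there is $v$ such that $(v,F-mv)\in\mathcal G$.*

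*Proof.* (i) Let $(v_k,h_k)\in\mathcal G$ converge to $(v,h)$. Let $u$ solve (1) with $f=\gamma v+h$. Since $v_k$ solves (1) with right side $\gamma v_k+h_k$, Lemma 3.3(i) shows that $v_k\to u$. Hence $v=u$ and $(v,h)\in\mathcal G$.

(ii) Suppose that the assertion holds when $m$ is a certain constant $\mu>0$, and let $J_\mu:F\mapsto v$ be the solution operator. By Lemma 3.3(i) it is $1/\mu$-Lipschitz on $BUC(X)$. If $\|m-\mu\|_\infty<\mu$, then

$$v\mapsto J_\mu\big(F+(\mu-m)v\big)$$

is a contraction, and its fixed point satisfies $(v,F-mv)\in\mathcal G$. Starting from $\mu=\gamma$, we reach every positive constant in finitely many such steps. For general $m$, take $\mu=\sup m$. $\square$

THEOREM 3.6. *Let $X$ have a Lipschitz $\beta$-smooth bump function and let $H$ satisfy (B1) and (B2). If (1) has a bounded $\beta$-viscosity solution for every $f\in BUC(X)$, then each $H(x,\cdot)$ is sequentially continuous on $X^*_\beta$.*

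*Proof.* Suppose not. Translate $x$ to the origin, pass to a subsequence, and use (3) if necessary. We then have $p_n\to p$ in $X^*_\beta$ with $\lim_nH(0,p_n)>H(0,p)$. Choose $L>0$ bounding $\|p\|$ and all $\|p_n\|$. We shall construct $(v,h)\in\mathcal G$ with $p\in D_\beta v(0)$ and $h(0)>H(0,p)$, which is absurd.

*Step 1. An approximate solution.* Let $C_n$ be the norm closed convex hull of $\{p\}\cup\{p_j:j\ge n\}$. Put

$$c_n:=\sup_{q\in C_n}H(0,q),\qquad c:=\lim_{n}c_n,\qquad a_n:=c_n-c+\frac1n.$$

The $c_n$ are nonincreasing, $c>H(0,p)$, and $0<a_n\to0$. Choose $q_n\in C_n$ with $H(0,q_n)\ge c_n-1/n$. Since $X^*_\beta$ is locally convex and its topology is weaker than the norm topology, $q_n\to p$ in $X_\beta^*$. Form $w_n$ and $w$ as in Lemma 2.2.

Let $q\in D^\beta w(x)$ and $s>2L\|x\|$, and let $N$ be the first index with $a_N\le s$. By Lemma 2.2(ii), $q\in C_N$. Hence $\|q\|\le L$ and $H(0,q)\le c+a_N\le c+s$. Therefore

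$$H(0,q)\le c+2L\|x\|\qquad\text{for all }q\in D^\beta w(x).\tag{5}$$

In the other direction, $H(0,q_n)\ge c-a_n$. So Lemma 2.2(i) gives

$$H(0,q_n)\ge c-2L\|x\|-\big(w_n(x)-w(x)\big)\qquad\text{for all }n\text{ and }x.\tag{6}$$

*Step 2. Barriers.* Put

$$\eta:=2L\big(\sqrt{1+\rho^2}-1\big),\qquad W:=\max\big(-L,\min(w,L)\big).$$

The function $\eta$ is Lipschitz and $\beta$-smooth, with $\eta(0)=0$ and $\|\nabla\eta\|\le2L\Lambda\min(\rho,1)$. It is bounded away from zero outside each neighbourhood of $0$. Since $\eta(x)\ge2L(\|x\|-1)^+$ and $|w(x)|\le L\|x\|$, the function $w-\eta$ is bounded above, each $w_n+\eta$ is bounded below, and

$$|W-w|\le\eta/2.\tag{7}$$

Let $A:=\sup_{\|q\|\le L}|H(0,q)-c|$. By (B1), the function

$$E(x):=\min(2L\|x\|,A)+\sup_{\|q\|\le L}\max_{\pm}\big|H(x,q\pm\nabla\eta(x))-H(0,q)\big|$$

is bounded, and $E(x)\to E(0)=0$ as $x\to0$. Choose $\theta\ge E$ to be a bounded, continuous, nondecreasing function of $\|x\|$ with $\theta(0)=0$. Then $\theta\in BUC(X)$.

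Inequalities (5) and (6) remain true when $2L\|x\|$ is replaced by $A$. Since $D^\beta(w-\eta)(x)=D^\beta w(x)-\nabla\eta(x)$, we obtain

$$H(x,q)\le c+\theta(x)\qquad\text{for all }q\in D^\beta(w-\eta)(x),\tag{8}$$

$$H\big(x,q_n+\nabla\eta(x)\big)\ge c-\theta(x)-\big(w_n(x)-w(x)\big).\tag{9}$$

*Step 3. Equations with a large discount factor.* For $k\in\mathbb N$ put

$$\eta_k:=\eta+\frac1k,\qquad m_k:=1+\frac{2\theta}{\eta_k}.$$

Both $m_k$ and $W$ belong to $BUC(X)$. By Lemma 3.5(ii) there is $(v_k,h_k)\in\mathcal G$ with

$$h_k=c+m_k(W-v_k).$$

For any function $u$ we have $h_k+m_k(v_k-u)=c+m_k(W-u)$.

Take first $u=w-\eta_k$. By (7), $m_k(W-u)\ge m_k\eta_k/2\ge\theta$. Hence (8) and Lemma 3.3(ii) give $v_k\ge w-\eta_k$.

Next take $u=w_n+\eta_k$. By (7),

$$m_k(u-W)\ge m_k\big(w_n-w+\eta_k/2\big)\ge w_n-w+\theta.$$

Hence (9) and Lemma 3.3(ii) give $v_k\le w_n+\eta_k$. Taking the infimum over $n$ and using (7) again, we arrive at

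$$|v_k-w|\le\eta_k,\qquad|W-v_k|\le\tfrac32\eta_k,\qquad|h_k-c|\le\tfrac32\eta_k+3\theta.\tag{10}$$

*Step 4. Passage to the limit.* Let $\tau_k:=\sup_X3\theta/(1+k\eta)$. Then $\tau_k\to0$, because $\theta$ is bounded and small near $0$, while $\eta$ is bounded away from zero elsewhere. For $l\ge k$, (10) yields

$$\big|h_l-h_k-m_k(v_k-v_l)\big|=\big|(m_l-m_k)(W-v_l)\big|\le\frac{2\theta}{k\,\eta_k\eta_l}\cdot\frac32\eta_l\le\tau_k.$$

Both parts of Lemma 3.3(ii), with $(v,h)=(v_k,h_k)$ and $u=v_l$, now give $\|v_l-v_k\|_\infty\le\tau_k$. Consequently $|h_l-h_k|\le(m_k+1)\tau_k$.

Given $\varepsilon>0$, choose $r>0$ such that $\frac32\eta+3\theta\le\varepsilon$ on $rB$. On $rB$, (10) gives $|h_l-h_k|\le2\varepsilon+3/k$. Outside $rB$, the functions $m_k\le1+2\theta/\eta$ are bounded independently of $k$, so $|h_l-h_k|\le\varepsilon$ there for large $k$. Thus $(v_k,h_k)$ is a Cauchy sequence in $BUC(X)^2$.

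By Lemma 3.5(i), its limit $(v,h)$ belongs to $\mathcal G$. By (10),

$$v\ge w-\eta,\qquad v(0)=w(0),\qquad h(0)=c.$$

Lemma 2.2(iii) gives $p\in D_\beta w(0)$. Since $\eta$ is $\beta$-smooth with $\eta(0)=0$ and $\nabla\eta(0)=0$, it follows that $p\in D_\beta v(0)$. As $v$ is a supersolution, $H(0,p)\ge h(0)=c$. This contradicts Step 1. $\square$

COROLLARY 3.7. *Let $X$ have a Lipschitz $\beta$-smooth bump function and let $H$ satisfy (B1) and (B2). Then (1) has a bounded $\beta$-viscosity solution for every $f\in BUC(X)$ if and only if each $H(x,\cdot)$ is sequentially continuous on $X^*_\beta$. The solution is then unique and uniformly continuous.*

*Remark* 3.8. Theorem 3.6 also holds for any notion of solution based on larger sub- and superdifferentials, because such solutions are solutions in the sense of Definition 3.1. This includes the limit $\beta$-subdifferential of [6, Rem. 2.4].

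*Remark* 3.9. The proof uses right sides that need not be Lipschitz. We do not know whether, for general $H$, solvability for bounded Lipschitz $f$ already implies sequential continuity. For support functions of bounded symmetric sets it does (Theorem 4.5).

**4. Coercive Hamiltonians and Bellman equations.** We keep the assumption that $X$ has a Lipschitz $\beta$-smooth bump function. We call (1) *$\beta$-solvable* if it has a bounded $\beta$-viscosity solution for every $f\in BUC(X)$.

Two known theorems will be used. In the dual of every infinite-dimensional Banach space there is a weak-star null sequence that is not norm null (Josefson–Nissenzweig; see [12]). Every sequence in $X^*$ that tends to zero uniformly on weakly compact sets is norm null if and only if $X$ contains no copy of $\ell_1$ (Ørno; see [3]).

THEOREM 4.1. *Let $H$ satisfy (B1) and (B2), and suppose that $|H(x_0,p)|\to\infty$ as $\|p\|\to\infty$ for some $x_0$. Then (1) is $\beta$-solvable if and only if every $\beta$-null sequence is norm null. In that case $\beta$-viscosity and Fréchet viscosity subderivatives coincide, and $X$ is Asplund. In particular:*

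(i) *for the Gâteaux or Hadamard bornology, (1) is solvable if and only if $\dim X<\infty$;*

(ii) *for the weak Hadamard bornology, (1) is solvable if and only if $X$ contains no copy of $\ell_1$.*

*Proof.* Suppose that $(q_n)$ is $\beta$-null and $\inf\|q_n\|>0$. For large $t$ we have $|H(x_0,tq_n)|\ge|H(x_0,0)|+1$ for all $n$, so $H(x_0,\cdot)$ is not sequentially continuous on $X^*_\beta$. Conversely, if $\beta$-null sequences are norm null, sequential continuity follows from (B1). Corollary 3.7 gives the equivalence.

Under this condition the subderivatives coincide by Theorem 2.3. By (2) the bump is then of class $C^1$, so $X$ is Asplund [11]. Statements (i) and (ii) follow from the two theorems quoted above. $\square$

Taking $X=c_0$, the weak Hadamard bornology, and $H(p)=\|p\|$, we see that the word "sequentially" cannot be dropped from Corollary 3.7. The equation is solvable, but $H$ is not continuous on $X^*_\beta$ because $c_0$ is not reflexive.

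For control problems we need the bornological form of the notion of a limited set (cf. [7]).

DEFINITION 4.2. *A bounded set $K\subset X$ is $\beta$-limited if every $\beta$-null sequence tends to $0$ uniformly on $K$.*

Let $U$ be a nonempty set. Let $g:X\times U\to X$ be bounded and Lipschitz in $x$, and let $l:X\times U\to\mathbb R$ be bounded and uniformly continuous in $x$, both uniformly on $U$. Then the Bellman Hamiltonian

$$H(x,p):=\sup_{a\in U}\{-\langle p,g(x,a)\rangle-l(x,a)\}\tag{11}$$

satisfies (B1) and (B2).

THEOREM 4.3. *Equation (1) with the Hamiltonian (11) is $\beta$-solvable if and only if $g(x,U)$ is $\beta$-limited for every $x$. In particular:*

(i) *for separable $X$ and the Gâteaux or Hadamard bornology, it is solvable if and only if each $g(x,U)$ is relatively compact;*

(ii) *for $X=L^1[0,1]$ and the weak Hadamard bornology, it is solvable if and only if each $g(x,U)$ is uniformly integrable.*

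*Proof.* Fix $x$, and put $K:=g(x,U)$ and $|q|_K:=\sup_{y\in K}|\langle q,y\rangle|$. Since $|H(x,p)-H(x,q)|\le|p-q|_K$, the function $H(x,\cdot)$ is sequentially continuous on $X^*_\beta$ when $K$ is $\beta$-limited.

Conversely, suppose that it is sequentially continuous, and let $(q_n)$ be $\beta$-null. For each $t>0$,

$$t|q_n|_K\le\max_\pm H(x,\pm tq_n)+\|l\|_\infty\longrightarrow H(x,0)+\|l\|_\infty\le2\|l\|_\infty.$$

As $t$ is arbitrary, $|q_n|_K\to0$. Corollary 3.7 now gives the first assertion. It remains to identify the $\beta$-limited sets, which is standard.

(i) Here the $\beta$-null sequences are the weak-star null ones, and these converge uniformly on compact sets. Suppose that $K$ is not relatively compact. Let $(F_n)$ be an increasing sequence of finite-dimensional subspaces with dense union. There are $\delta>0$ and $y_n\in K$ with $d(y_n,F_n)\ge\delta$. Choose unit vectors $q_n\in F_n^\perp$ with $\langle q_n,y_n\rangle\ge\delta$. Then $(q_n)$ is weak-star null, so $K$ is not $\beta$-limited.

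(ii) By the Dunford–Pettis theorem [12], a bounded set is uniformly integrable if and only if it is relatively weakly compact. Such sets are therefore $\beta$-limited. If $K$ is not uniformly integrable, there are $\delta>0$, $y_n\in K$, and sets $E_n$ of measure tending to $0$ with $\int_{E_n}|y_n|\ge\delta$. The functions $q_n:=1_{E_n}\operatorname{sgn}y_n$ tend to $0$ uniformly on uniformly integrable sets, but not on $K$. $\square$

*Remark* 4.4. The closed symmetric $\beta$-limited sets form a bornology $\hat\beta$ with the same null sequences as $\beta$. By (2), the two bornologies have the same smooth norms and the same viscosity solutions. Hence [6, Thm. 3.10], which identifies the solution with the value function, remains valid when its $\beta$-set of velocities is replaced by a $\beta$-limited set. The next theorem shows that this condition cannot be relaxed further, even for the system $\dot x\in K$ with a Lipschitz cost.

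THEOREM 4.5. *Let $K\subset X$ be bounded, symmetric, and not $\beta$-limited, and let $H(p):=\sup_{y\in K}\langle p,y\rangle$. Then there is a bounded Lipschitz $f$ for which $u+H(Du)=f$ has no bounded $\beta$-viscosity solution.*

*Proof.* Passing to a subsequence and normalizing, we find a $\beta$-null sequence with $H(q_n)=1$. Form $w_n$ and $w$ with $a_n=1/n$. Since $w\le0$, the function $f:=2e^w$ is bounded and Lipschitz.

By Lemma 2.2(ii) and the convexity of $H$, we have $H\le1$ on $D^\beta w(x)$. Since $D^\beta(e^w)(x)=e^{w(x)}D^\beta w(x)$, the function $e^w$ is a subsolution. Each $e^{w_n}$ is a smooth positive supersolution, because

$$e^{w_n}+H(e^{w_n}q_n)=2e^{w_n}\ge f.$$

By Lemma 3.3(i), a bounded solution $u$ would satisfy $e^w\le u\le e^{w_n}$ for all $n$, so $u=e^w$. But Lemma 2.2(iii) gives $0\in D_\beta(e^w)(0)$, whereas $e^{w(0)}+H(0)=1<2=f(0)$. $\square$

*Example* 4.6. In $\ell_2$, take $K=B$ and let $q_n$ be the coordinate functionals. The equation

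$$u+\|Du\|=2\exp\Big(\inf_n\big(x_n+\tfrac1n\big)\Big)$$

has no bounded Gâteaux or Hadamard viscosity solution. By Theorem 3.4 and Lemma 3.3, it has exactly one bounded Fréchet viscosity solution.
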